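\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\caln}{\mathcal{N}}

\title{Differentially Private Hamiltonian Monte Carlo\\ Is a Metropolis Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private Hamiltonian Monte Carlo (DP-HMC) adds Gaussian noise to
both the gradients and the acceptance test of HMC. R\"ais\"a, Koskela and
Honkela showed that it still leaves the exact posterior invariant, using a
measure-theoretic analysis of the leapfrog steps together with the penalty
method. We give a short proof from two formulas. First, when written in terms of
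positions alone, the noisy leapfrog has a positive density that is visibly
symmetric. Second, the noisy acceptance test is the ordinary Metropolis test for
a target with one extra Gaussian variable. The proof does not use volume
preservation, Dirac proposal kernels or the validity of the penalty method, and
strong irreducibility follows from the same formulas.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMN06} protects the individuals in a dataset by
randomising the computations that depend on their data. For Markov chain Monte
Carlo, this raises the question of whether the randomised chain still samples
from the posterior. R\"ais\"a, Koskela and Honkela~\cite{RKH21} introduced
DP-HMC, a private version of Hamiltonian Monte Carlo (HMC)~\cite{DKP87}, and
their main theorem says that it does.

Their proof splits the noisy leapfrog into Markov kernels, shows that each is
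reversible with respect to the Lebesgue measure, and composes them. None of these
kernels has a density on the phase space, and the argument takes twelve lemmas
and corollaries. The noise in the acceptance test is then handled by citing the
penalty method~\cite{CeD99,YE19}.

The shortest alternative we know of combines three results from the literature.
Gradient noise can be treated as an auxiliary variable that is replayed in reverse
order~\cite{ZCS20,GF21}. Nicholls, Fox and Muir Watt~\cite{NFW12} derive the
penalty method by reflecting its noise variable. Together these give an involution
of an extended space, to which the Metropolis--Hastings (MH) theorem for
deterministic proposals applies~\cite{Tie98,ALL20}. Like the original proof, this
route carries the theory of deterministic HMC over to the noisy setting.

In this paper, we use the noise to avoid that theory. Although the individual
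leapfrog updates have no densities, the whole proposal has one, and the chain rule
gives it in a symmetric form. Moreover, the way DP scales the noise of the
acceptance test makes that test an exact Metropolis test. Our contribution is the
resulting self-contained proof of the invariance theorem
\cite[Theorem~3.3]{RKH21}. We also recover the accompanying ergodicity theorem
\cite[Theorem~3.4]{RKH21}.

\section{Background}

This section fixes the setting. Section~\ref{dp_section} describes the noise that
DP requires, and Section~\ref{hmc_section} gives the notation for HMC. All sets
and functions are Borel measurable, and $\|\cdot\|_2$ is the Euclidean norm.

\subsection{Differential Privacy}\label{dp_section}

DP-HMC accesses the data through gradients and log-likelihood ratios. Each is
released with Gaussian noise whose standard deviation is proportional to the
largest effect that one individual can have on it. Gradients are clipped and
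receive noise with distribution $\caln(0,\sigma_g^2I)$, where $\sigma_g>0$. The
log-likelihood ratio of two parameter values $\theta,\theta'\in\R^d$ receives
noise with standard deviation
\begin{equation}\label{sigma_eq}
  \sigma_l(\theta,\theta')=c\,\|\theta-\theta'\|_2,
\end{equation}
where $c=2\tau_lb_l$ in the notation of~\cite{RKH21}. As in the original theorem,
we assume that the log-likelihood ratios are not clipped. The privacy bounds
themselves play no role below.

\subsection{Metropolis--Hastings and Hamiltonian Monte Carlo}\label{hmc_section}

The \emph{Metropolis algorithm}~\cite{MRR53} is the special case of MH in which
the proposal has a symmetric density. It accepts with probability equal to the
ratio of the target densities at the proposed and current states, capped at one.

Let $\pi$ be a strictly positive probability density on $\R^d$, and let $M$ be a
positive-definite matrix. HMC runs on states $z=(\theta,p)\in\R^{2d}$, consisting
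of a position and a momentum, and targets the density
\[
  \pi^*(z)\propto\exp(-H(z)),\qquad
  H(\theta,p)=-\ln\pi(\theta)+\tfrac12p^TM^{-1}p .
\]
Under $\pi^*$, the variables $\theta\sim\pi$ and $p\sim\caln(0,M)$ are
independent. An iteration has two steps. The first redraws $p$ from $\caln(0,M)$,
which preserves $\pi^*$ by this independence. The second makes a leapfrog proposal
and accepts or rejects it.

\section{DP-HMC}\label{main_section}

We first describe the second step of DP-HMC~\cite{RKH21}. Fix a step size
$\eta>0$ and a number of leapfrog steps $L\geq1$. Set $B=\eta M^{-1}$,
$s_0=s_L=\eta/2$, and $s_j=\eta$ for $0<j<L$. Let $g\colon\R^d\to\R^d$ be any
measurable function. In the algorithm $g$ is the clipped gradient, but we need no
relation between $g$ and $\pi$.

From $(\theta_0,p_0)=z$, the noisy leapfrog alternates the updates
\begin{align}
  p_{j+1}&=p_j-s_j\bigl(g(\theta_j)+\xi_j\bigr), &&0\leq j\leq L,\label{kick_eq}\\
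  \theta_{j+1}&=\theta_j+Bp_{j+1}, &&0\leq j<L,\label{drift_eq}
\end{align}
with independent $\xi_j\sim\caln(0,\sigma_g^2I)$. The proposal is
$z'=(\theta',p')=(\theta_L,-p_{L+1})$. The algorithm then draws
$\xi\sim\caln(0,\sigma_l^2(\theta,\theta'))$ and moves to $z'$ with probability
\begin{equation}\label{alpha_eq}
  \alpha_{DP}=\min\Bigl\{1,\exp\Bigl(H(z)-H(z')+\xi
  -\tfrac12\sigma_l^2(\theta,\theta')\Bigr)\Bigr\}.
\end{equation}
Otherwise it stays at $z$. We write $a(z,z')>0$ for the mean of $\alpha_{DP}$
over $\xi$.

Lemma~\ref{proposal_lemma} deals with the proposal and Lemma~\ref{test_lemma}
with the test.

\begin{lemma}\label{proposal_lemma}
The proposal has a density $q(z,\cdot)$ on $\R^{2d}$ satisfying
$q(z,z')=q(z',z)>0$ for all $z,z'$.
\end{lemma}
\begin{proof}
Add one position at each end of the path:
\begin{equation}\label{ends_eq}
  (\theta_0,\theta_{-1})=(\theta,\ \theta-Bp),\qquad
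  (\theta_L,\theta_{L+1})=(\theta',\ \theta'-Bp').
\end{equation}
With \eqref{drift_eq}, this gives $Bp_j=\theta_j-\theta_{j-1}$ for all
$0\leq j\leq L+1$. Multiplying \eqref{kick_eq} by $B$ therefore eliminates the
momenta:
\[
  \theta_{j-1}+\theta_{j+1}=2\theta_j-s_jB\bigl(g(\theta_j)+\xi_j\bigr),
  \qquad 0\leq j\leq L .
\]
For fixed $\theta_j$, the right side has a positive Gaussian density
$f_j(\cdot\mid\theta_j)$, and $f_j=f_{L-j}$ because $s_j=s_{L-j}$. Since $\xi_j$
is independent of $\theta_{-1},\dots,\theta_j$, the density of $\theta_{j+1}$
given these positions is $f_j(\theta_{j-1}+\theta_{j+1}\mid\theta_j)$. By the
chain rule,
\begin{equation}\label{q_eq}
  q(z,z')=\det B\int\prod_{j=0}^{L}f_j(\theta_{j-1}+\theta_{j+1}\mid\theta_j)\,
  \dx\theta_1\cdots\dx\theta_{L-1}>0 .
\end{equation}
Here the four outer positions are given by \eqref{ends_eq}, the constant $\det B$
comes from substituting $\theta_{L+1}=\theta'-Bp'$, and there is no integral if
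$L=1$.

Renaming each $\theta_j$ as $\theta_{L-j}$ exchanges $z$ and $z'$ in
\eqref{ends_eq}, while in \eqref{q_eq} it only reverses the order of the factors
and of the integration variables. Hence $q(z,z')=q(z',z)$.
\end{proof}

Let $\phi$ be the standard Gaussian density on $\R^d$. For $y\in\R^d$, set
\[
  \rho(z,y)=\pi^*(z)\,\phi(y-c\theta).
\]

\begin{lemma}\label{test_lemma}
For all $z,z'$,
\[
  \pi^*(z)\,a(z,z')=\int\min\{\rho(z,y),\rho(z',y)\}\,\dx y .
\]
\end{lemma}
\begin{proof}
Let $v=c(\theta'-\theta)$ and $y=c\theta+w$ with $w\sim\caln(0,I)$. Then
\[
  \frac{\rho(z',y)}{\rho(z,y)}
  =\frac{\pi^*(z')}{\pi^*(z)}\,\frac{\phi(w-v)}{\phi(w)}
  =\exp\Bigl(H(z)-H(z')+v^Tw-\tfrac12\|v\|_2^2\Bigr).
\]
By \eqref{sigma_eq}, $\|v\|_2=\sigma_l(\theta,\theta')$, so $v^Tw$ has the
distribution of $\xi$. Comparing with \eqref{alpha_eq} gives
$a(z,z')=\E\min\{1,\rho(z',y)/\rho(z,y)\}$. Write this expectation as an integral
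against $\phi(y-c\theta)$ and multiply by $\pi^*(z)$.
\end{proof}

\begin{theorem}\label{invariance_theorem}
Let $\pi$ be a strictly positive probability density on $\R^d$. Then DP-HMC with
acceptance probability \eqref{alpha_eq} leaves $\pi^*\propto\exp(-H)$ invariant.
\end{theorem}
\begin{proof}
Redrawing the momentum preserves $\pi^*$. If the second step starts from $\pi^*$,
accepted moves from $z$ to $z'$ have density
\[
  F(z,z')=q(z,z')\cdot\pi^*(z)\,a(z,z'),
\]
which is symmetric by Lemmas~\ref{proposal_lemma} and~\ref{test_lemma}. Removing
the mass that leaves $z$ and adding the mass that arrives, the density after the
step is
\[
  \pi^*(z)-\int F(z,z')\,\dx z'+\int F(z',z)\,\dx z'=\pi^*(z).\qedhere
\]
\end{proof}

This completes the proof of the main theorem. As it holds for each $\eta$, it
also covers any sequence of step sizes chosen independently of the chain, such as
the one in \cite[Algorithm~1]{RKH21}.

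The proof also covers an arbitrary symmetric noise level
$\sigma_l(\theta,\theta')$. Lemma~\ref{test_lemma} concerns one pair of states at
a time, so for $\theta\neq\theta'$ we may apply it with
$c=\sigma_l(\theta,\theta')/\|\theta-\theta'\|_2$, which is the same for both
orders of the pair. The states $z'$ with $\theta'=\theta$ form a null set and do
not affect the integrals.

For the noise level \eqref{sigma_eq}, the distribution of $y$ does not depend on
the proposal, so $y$ can be drawn together with the momentum. An iteration of
DP-HMC thus has the same law as a Gibbs update of $(p,y)$ under $\rho$, followed
by a plain Metropolis update of $z$ with $y$ held fixed.

Ergodicity needs no further analysis of the leapfrog. As in~\cite{RKH21}, the
passage from irreducibility to convergence is a standard fact about Markov chains.
For completeness, we prove it in Appendix~\ref{appendix}.

\begin{theorem}\label{ergodic_theorem}
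DP-HMC is strongly irreducible: from every state, one iteration reaches every set
of positive Lebesgue measure with positive probability. For fixed $\eta$, it
converges to $\pi^*$ in total variation from every initial distribution, so
$\pi^*$ is its only invariant distribution.
\end{theorem}
\begin{proof}
The first claim holds because $q>0$ and $a>0$. Since each iteration discards the
old momentum, the positions form a Markov chain. Its accepted moves have density
\[
  k(\theta,\theta')=\frac{1}{\pi(\theta)}\iint F(z,z')\,\dx p\,\dx p'>0,
\]
and $\pi(\theta)k(\theta,\theta')$ is symmetric. By Lemma~\ref{standard_lemma},
the law of the position converges to $\pi$ in total variation. The next full state
is drawn from the current position by a fixed Markov kernel, which maps $\pi$ to
$\pi^*$ by Theorem~\ref{invariance_theorem}. Markov kernels do not increase total
variation distance, so the law of the full state converges to $\pi^*$.
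\end{proof}

\section{Discussion}

\paragraph{Comparison with earlier proofs}
The involutive route from the introduction uses the map
\[
  (z,\ \xi_0,\dots,\xi_L,\ \xi)\mapsto
  \bigl(z',\ \xi_L,\dots,\xi_0,\ \sigma_l^2(\theta,\theta')-\xi\bigr).
\]
A complete proof along these lines must (i) retrace the leapfrog to show that the
map is an involution, (ii) show that this nonlinear map preserves volume,
(iii) compute the ratio of the extended densities, and (iv) prove the MH theorem
for deterministic involutions and marginalise the noise. Irreducibility then needs
(v) a separate analysis of the proposal. In our proof, (i) becomes the relabelling
of the product \eqref{q_eq}, and (iii) becomes Lemma~\ref{test_lemma}. Step (ii)
is not needed, as the only changes of variables are affine. Step (iv) is replaced
by one line of mass balance, and (v) is the positivity of \eqref{q_eq}.

\paragraph{Related ideas}
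Eliminating the momenta gives the classical two-step form of the St\"ormer--Verlet
method~\cite{Ver67}, whose time symmetry is well known. Comparing forward and
backward transition densities is also an established way to analyse Langevin
integrators; see~\cite{BP07,ZCS20} and \cite[Appendix~A]{GF21}. The symmetry of
$\pi^*(z)a(z,z')$ is due to Ceperley and Dewing~\cite{CeD99}, and the closest
precedent for Lemma~\ref{test_lemma} is the pointwise balance identity
of~\cite{NFW12}. Reading a noisy acceptance ratio as the likelihood ratio of an
auxiliary variable is the principle studied by Yuan and Wang~\cite{YW24}. The
Gaussian augmentation in $\rho$ is the one used by auxiliary gradient
samplers~\cite{TP18} and the proximal sampler~\cite{LST21}. To our knowledge, the
new points are the use of \eqref{q_eq} for DP-HMC and the identification of its
test with the Metropolis test for this augmentation.

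\paragraph{Limitations}
Like the original theorem, ours does not cover clipped log-likelihood ratios and
gives no rate of convergence. Lemma~\ref{proposal_lemma} needs $\sigma_g>0$, as do
the proof and the privacy bound in~\cite{RKH21}. In the non-private case
$\sigma_g=0$, one uses instead the classical fact that the proposal is a
volume-preserving involution $\Phi$~\cite{Neal11}. By Lemma~\ref{test_lemma}, the
function $m(z)=\pi^*(z)a(z,\Phi(z))$ then satisfies $m\circ\Phi=m$, so the density
after the step is again $\pi^*-m+m\circ\Phi=\pi^*$.

\paragraph{Future research}
The proximal sampler alternates exact draws of $y$ given $\theta$ and of $\theta$
given $y$. DP-HMC replaces the second draw by a Metropolis step. Comparing the two
chains may therefore give mixing bounds for DP-HMC in terms of its privacy
parameters.

\section{Conclusion}

We showed in Section~\ref{main_section} that DP-HMC has a positive symmetric
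proposal density, and that its acceptance test is the Metropolis test for a
Gaussian extension of the target. The invariance and ergodicity theorems of
R\"ais\"a, Koskela and Honkela then follow as they do for the ordinary Metropolis
algorithm.

\appendix

\section{Convergence in Total Variation}\label{appendix}

The following fact is used only in Theorem~\ref{ergodic_theorem}. Both the fact
and the Hilbert space argument are standard; see~\cite{Tie94,THA13,For26} for
results of this kind.

\begin{lemma}\label{standard_lemma}
Let $\pi$ be a strictly positive probability density on $\R^d$, and let
\[
  K(\theta,\dx\theta')=k(\theta,\theta')\,\dx\theta'
  +r(\theta)\,\delta_\theta(\dx\theta')
\]
be a Markov kernel with $k>0$ and $\pi(\theta)k(\theta,\theta')$ symmetric. Then
$\mu K^n\to\pi$ in total variation for every probability measure $\mu$.
\end{lemma}
\begin{proof}
The measure $\pi(\dx\theta)K(\theta,\dx\theta')$ is symmetric. Hence $\pi$ is
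invariant, $\|\mu K^n-\pi\|_{TV}$ is non-increasing in $n$, and $K$ is a
self-adjoint contraction of $L^2(\pi)$. We write $\|\cdot\|$ for the norm of this
space.

Suppose first that $\mu$ has a bounded density $h$ with respect to $\pi$. Then
$\mu K^n$ has density $K^nh$. The norms $\|K^nh\|$ decrease to a limit, so as
$m,n\to\infty$,
\[
  \|K^{2n}h-K^{2m}h\|^2=\|K^{2n}h\|^2+\|K^{2m}h\|^2-2\|K^{n+m}h\|^2\to0 .
\]
Thus $K^{2n}h$ converges in $L^2(\pi)$ to some $u$ with $K^2u=u$ and
$\int u\,\dx\pi=1$. It follows that
\[
  \iint\bigl(u(\theta)-u(\theta')\bigr)^2\,\pi(\dx\theta)K^2(\theta,\dx\theta')
  =2\|u\|^2-2\langle u,K^2u\rangle=0 .
\]
Since $K^2(\theta,\cdot)$ dominates the measure with positive density
$\int k(\theta,t)k(t,\cdot)\,\dx t$, the function $u$ is almost everywhere
constant, and so equals $1$. Convergence in $L^2(\pi)$ implies convergence in
total variation, and monotonicity extends it from even $n$ to all $n$.

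For general $\mu$, induction shows that $\mu K^m$ is the sum of
$r(\theta)^m\mu(\dx\theta)$ and an absolutely continuous measure. As $r<1$
everywhere, the mass of the first term tends to zero. Given $\varepsilon>0$, take
$m$ large, then truncate and normalise the $\pi$-density of the second term. This
gives a probability measure $\nu$ with bounded $\pi$-density and
$\|\mu K^m-\nu\|_{TV}<\varepsilon$. Therefore
\[
  \|\mu K^{m+n}-\pi\|_{TV}\leq\varepsilon+\|\nu K^n-\pi\|_{TV},
\]
and the last term tends to zero by the first case.
\end{proof}

\end{document}
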